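# ReLU Regression on Gaussian Data with Small Noise: A Phase Transition in the Size of Branch-and-Cut Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Dey, Wang and Xie proposed a big-M quadratic integer program that supplies dual bounds for ReLU regression, and tested it on Gaussian data. We determine, up to constant factors in the exponent, the size of the smallest branch-and-cut tree for this program on such data. We assume a common threshold, a signal of unit variance, big-M constants of magnitude at least $\log n$, and a ratio of samples to features $n/p\to\alpha\ge2$. The noise level $\sigma>0$ and the relative optimality gap $\eta\ge0$ are sufficiently small constants.

Let $a$ be the probability that a sample is active under the true parameter. If $a\alpha<1$, then with high probability $e^{\Theta(n)}$ leaves are needed, at a rate that does not vanish with $\sigma$. If $a\alpha>1$, the number is $e^{\Theta(\sigma n)}$ for a proof of optimality and $\exp\Theta\big(n\frac{\sigma^2}{\eta}\log\frac{e\eta}{\sigma}\big)$ for a gap $\eta\ge\sigma$. The lower bounds need no complexity assumption. They allow arbitrary convex branching and every cut valid for the feasible points of a node. The upper bounds use variable branching alone, in an order computed from the data.

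## 1 Introduction

Fitting one rectified linear unit (ReLU) by least squares is among the simplest non-convex learning problems, and hence a natural test for global optimization methods. Let $X=(X_1,\dots,X_n)\in\mathbb R^{p\times n}$ be the features, $Y\in\mathbb R^n$ the responses, and $t\in\mathbb R$ a threshold. Write $r_i(\beta)=X_i^\top\beta-t$, $y_i=Y_i-t$ and $x_\pm=\max\{\pm x,0\}$. The problem is

$$\min_{\beta\in\mathbb R^p}\ L(\beta)\triangleq\sum_{i=1}^n\big(r_i(\beta)_+-y_i\big)^2.\tag{ReLU-Regression}$$

Dey, Wang and Xie [9] proved that it is NP-hard, and gave an exact enumeration algorithm and an $n$-approximation algorithm. To obtain dual bounds they introduced the program

$$\begin{aligned}\min_{\beta,u,v,z}\quad&q\triangleq\sum_{i=1}^n(v_i-y_i)^2\\ \text{s.t.}\quad&X_i^\top\beta=u_i+v_i,\qquad m_i\le X_i^\top\beta\le M_i,&&i\in[n],\\&0\le v_i\le(M_i-t)z_i,&&i\in[n],\\&(m_i-t)(1-z_i)\le u_i-t\le0,\qquad z_i\in\{0,1\},&&i\in[n].\end{aligned}\tag{QIP}$$

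In their experiments, with Gaussian features, Gaussian noise and $n=2p$, this was the slowest method. One might hope that better cuts or better branching would repair it, at least for small noise, since without noise the root relaxation is already tight.

We show how far such improvements can go. Our results hold with high probability, for small noise, in the Gaussian model of Assumption 1 below.

1. Suppose $n/p\to\alpha\ge2$ and the number of truly active samples is below $p$ by a constant factor. Then the dual bound stays essentially at its trivial value until the tree has $e^{cn}$ leaves, with $c$ independent of the noise level.
2. Suppose the number of truly active samples exceeds $p$ by a constant factor. Then we find the trade-off between noise, small gaps and tree size, up to constants in the exponent. A simple variable branching rule attains it.
3. The perspective reformulation does not change the order of the exponent for proving optimality. In the first regime we prove this only for trees that branch on $z$ and use no cuts.

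**Literature.** The worst-case complexity of ReLU regression is studied in [9, 10, 12, 13, 16]. The hardness results there use specially constructed data. The later version [10] of [9] also analyzes the approximation algorithm in a statistical model with $p$ fixed. Stronger formulations of the ReLU constraints are developed in [1]; our lower bounds for (QIP) hold even with the exact convex hull of the whole feasible set.

Exponential lower bounds for branching on general disjunctions are known for several integer linear programs [5, 8], while some random integer programs with few constraints have polynomial trees [7]. We know of no earlier bounds on the tree size for (QIP) on random data.

Our notion of certificate is close to that of Basu et al. [2]. Averaging feasible points that lie in one leaf is a familiar idea, used with midpoints in [11, 15]. We average over a large subset of a biased cube, and control the average by the argument behind the level-one inequality for Boolean functions.

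## 2 Main Theoretical Results

How many leaves does it take to certify that a solution of (QIP) is optimal, or nearly so? We use the simulation model of [9, Section 3] with a common threshold, scaled so that the signal has variance one.

**Assumption 1.** The $X_i\sim N(0,\Sigma)$ and $\xi_i\sim N(0,1)$ are independent, $\Sigma\succ0$, $\beta^{*\top}\Sigma\beta^*=1$, and
$$Y_i=\max\{t,X_i^\top\beta^*\}+\sigma\xi_i.$$
The numbers $t$ and $\sigma>0$ are fixed, and $n/p\to\alpha\in(1,\infty)$. The big-M constants may depend on the data in any way, provided $m_i\le-\log n$ and $M_i\ge\log n$.

This model produces some responses below the threshold, which does not affect the validity of the formulation. Let $\bar\Phi$ be the standard normal upper tail and $a\triangleq\bar\Phi(t)$. About $an$ samples are active at $\beta^*$. Let OPT be the optimal value of (QIP). "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, all other parameters being fixed.

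**Definition 1.** A *certificate* of size $S$ is a family of $S$ convex subsets of the continuous relaxation of (QIP) whose union contains every feasible point. Its *value* is the infimum of $q$ over the union. Let $S(\eta)$ be the least size of a certificate of value at least $(1-\eta)\mathrm{OPT}$.

The leaf relaxations of a branch-and-cut tree form a certificate whose value is the tree's dual bound. The tree may use general splits, spatial branching on $\beta$, and any cuts valid for the feasible points of a node. The definition does not cover reformulations of the objective, such as cuts involving epigraph variables. Nor does it cover rules that discard feasible points by an optimality argument without creating a leaf.

We ask three questions.

1. *Few active samples*: does small noise help when $a\alpha<1$?
2. *Many active samples*: how does $S(\eta)$ depend on $\sigma$ and $\eta$ when $a\alpha>1$?
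3. *Perspective reformulation*: does the standard strengthening of the objective change the answers?

We do not treat large noise or the boundary $a\alpha=1$.

### 2.1 Few active samples

The constraint $v\ge0$ alone gives the trivial dual bound $L_0\triangleq\sum_i(y_i)_-^2$.

**Theorem 1.** *Under Assumption 1, let $\alpha\ge2$ and $a\alpha<1$. There are $\sigma_0,c_0>0$ depending only on $(\alpha,t)$, and for each $\theta>0$ there is $c=c(\alpha,t,\theta)>0$, such that for every $\sigma\le\sigma_0$, w.h.p.:*

*(a) $L_0+c_0\sigma^2n\le\mathrm{OPT}\le2\sigma^2n$;*

*(b) every certificate of size at most $e^{cn}$ has value at most $L_0+\theta\sigma^2n$.*

*In particular, taking $\theta=c_0/4$ gives $e^{cn}\le S(\eta)\le2^n$ for $0\le\eta\le c_0/4$.*

At the aspect ratio $\alpha=2$ used in [9], every positive threshold falls in this regime. The proof is in Section 3.2.

### 2.2 Many active samples

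Let $a\alpha>1$, and fix $h=h(\alpha,t)\in(0,1)$ with $\alpha\bar\Phi(t+2h)>1$. The following rule first branches on the samples with the largest responses. These form one of the sorted index sets used by the approximation algorithm of [9]. It leaves the samples that appear closest to the threshold until the end.

> **Algorithm 1: Sorted Branching**
>
> 1. **Input**: an instance of (QIP) and the constant $h$.
> 2. Set $H\leftarrow\{i:y_i>h\}$ and $\tilde\beta\leftarrow\arg\min_\beta\sum_{i\in H}(X_i^\top\beta-Y_i)^2$.
> 3. List the indices in $H$ first, and then the others by decreasing $|r_i(\tilde\beta)|$.
> 4. Start with the tree consisting of the root.
> 5. **repeat** Select a leaf of smallest relaxation value. If all its $z_i$ are fixed, **return** its minimizer. Otherwise branch on its first unfixed $z_i$ in the list.

Let $T(\eta)$ be the number of leaves when the dual bound of Algorithm 1 first reaches $(1-\eta)\mathrm{OPT}$. Define
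$$\varphi(x)\triangleq\frac{\sigma^2}{x}\log\frac{ex}{\sigma},$$
which is decreasing for $x\ge\sigma$.

**Theorem 2.** *Under Assumption 1, let $a\alpha>1$. There are $\delta_0,c,C>0$ depending only on $(\alpha,t)$ such that, whenever $\eta\ge0$ and $\delta\triangleq\max\{\sigma,\eta\}\le\delta_0$, w.h.p.*
$$e^{cn\varphi(\delta)}\le S(\eta)\le T(\eta)\le e^{Cn\varphi(\delta)}.$$
*In particular, the smallest proof of optimality has $e^{\Theta(\sigma n)}$ leaves.*

Thus cuts and general branching can improve the exponent of Algorithm 1 by at most a constant factor. For comparison, the exact algorithm of [9] visits at least $2^p$ cells at every noise level.

The intuition for the lower bound is as follows. On the order of $\delta n$ inactive samples lie within $\delta$ of the threshold and have positive noise. Raising a random $\sigma/\delta$ fraction of them to height $\delta$ fits them on average, and saves a loss of order $\sigma^2\delta n$. Each raised sample costs about $\delta^2$ elsewhere, but these costs cancel in the average. A leaf avoids the cancellation only by specifying about $\sigma^2n/\delta$ raised samples. The proof is in Sections 3.3 to 3.5.

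### 2.3 Perspective reformulation

Since $z_i=0$ forces $v_i=0$, the objective can be replaced by its perspective version [17],
$$q^{P}\triangleq\sum_{i=1}^n\big(v_i^2/z_i-2y_iv_i+y_i^2\big),\qquad 0/0\triangleq0.$$
This equals $q$ at feasible points and is at least $q$ on the continuous relaxation.

**Theorem 3.** *Under Assumption 1, replace $q$ by $q^P$.*

*(a) If $a\alpha>1$, the conclusion of Theorem 2 still holds for sufficiently small $\sigma$ and $0\le\eta\le\sigma$.*

*(b) If $\alpha\ge2$ and $a\alpha<1$, the conclusion of Theorem 1(b) still holds for sufficiently small $\sigma$, for trees that use no cuts and branch on arbitrary integral splits $\pi^\top z\le\pi_0$ or $\pi^\top z\ge\pi_0+1$.*

The proof is in Section 3.6.

## 3 Proofs of main results

### 3.1 Preliminaries

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(\alpha,t)$ and may change from line to line. They never depend on $\sigma$, $\eta$ or $n$. We take $\sigma$ below a constant and then $n$ large. Unmarked norms are Euclidean or operator norms.

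A linear change of the variable $\beta$ preserves certificates and Algorithm 1. So assume $\Sigma=I$ and $\beta^*=(1,0,\dots,0)^\top$. Write $X_i=(g_i,W_i)$ with $W_i\in\mathbb R^{p-1}$, and set
$$\gamma_i\triangleq g_i-t,\qquad A\triangleq\{i:\gamma_i>0\}.$$
Then $y_i=(\gamma_i)_++\sigma\xi_i$, and $W$ is independent of $(g,\xi)$. W.h.p.,
$$\|\xi\|^2\le2n,\qquad\sum_i(\gamma_i^4+\xi_i^4)\le Cn,\qquad\max_i(|\gamma_i|+|\xi_i|)=O(\sqrt{\log n}).$$
For each fixed $x>0$, w.h.p. at most $xn$ indices have $|\gamma_i|\le x$.

Every $\beta$ with $\|X^\top\beta\|_\infty\le\log n$ gives a feasible point of (QIP) with objective $L(\beta)$, namely
$$v_i=r_i(\beta)_+,\qquad u_i=t-r_i(\beta)_-,\qquad z_i=\mathbf 1\{r_i(\beta)>0\}.$$
We call it the *lift* of $\beta$. In particular, $\mathrm{OPT}\le L(\beta^*)\le2\sigma^2n$.

We use the Kearns–Saul inequality [14], proved in [3]. If $b$ is Bernoulli with mean $\rho<1/2$, then for all real $s$,
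$$\mathbb E e^{s(b-\rho)}\le\exp\Big(\frac{(1-2\rho)s^2}{4\log((1-\rho)/\rho)}\Big).$$
For $\rho\le1/4$ we have $(1-\rho)/\rho\ge\rho^{-1/2}$. Hence a vector $b$ of independent such variables satisfies
$$\mathbb E e^{\langle w,b-\rho\mathbf 1\rangle}\le e^{\|w\|^2/(2\ell)}\quad\text{for all }w,\qquad\ell\triangleq\log(1/\rho)>1.\tag{1}$$

**Lemma 1.** *Let $b$ be as in (1), and let $\mathcal E$ be a set of outcomes of probability at least $1/2$. Suppose points $x(b)$, $b\in\mathcal E$, are covered by $S$ convex sets. Then for some $\mathcal E'\subseteq\mathcal E$, the point $\mathbb E[x(b)\mid\mathcal E']$ lies in one of the sets, and $\bar b\triangleq\mathbb E[b\mid\mathcal E']$ satisfies*
$$\|\bar b-\rho\mathbf 1\|^2\le2\log(2S)/\ell.$$

*Proof.* One of the sets contains $x(b)$ on an event $\mathcal E'\subseteq\mathcal E$ of probability at least $1/(2S)$. By convexity it contains the conditional mean. Jensen's inequality and (1) give
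$$\frac1{2S}e^{\langle w,\bar b-\rho\mathbf 1\rangle}\le e^{\|w\|^2/(2\ell)}.$$
Take $w=\ell(\bar b-\rho\mathbf 1)$. ∎

The next lemma collects the properties of $X$ that we need. Its last assertion is an interpolation property familiar from compressed sensing [4].

**Lemma 2.** *Fix $x\in(-\infty,\infty]$, and let $G=\{i:\gamma_i>x\}$ and $\nu=\alpha\bar\Phi(t+x)$. There are $\varepsilon,C_0>0$, depending only on $(\alpha,t,x)$, such that w.h.p. the following holds for all $U\subseteq[n]$ with $|U|\le\varepsilon n$.*

*(a) If $\nu>1$ and $I\supseteq G\setminus U$, then $n\|\Delta\|^2+\|X^\top\Delta\|^2\le C_0\|X_I^\top\Delta\|^2$ for all $\Delta\in\mathbb R^p$.*

*(b) If $\nu<1$ and $I=G\cup U$, then $X_I^\top\Delta=d$ is solvable for every $d\in\mathbb R^I$. The minimum-norm solution satisfies $\|X^\top\Delta\|\le C_0\|d\|$. There is also a solution with $|X_i^\top\Delta|\le C_0\|d\|/\sqrt n$ for all $i\notin I$.*

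*Proof.* The singular values of an $N\times N'$ standard Gaussian matrix, $N\ge N'$, lie within $\sqrt{N'}+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ [6]. In particular, $\|X\|\le C\sqrt n$ w.h.p.

Condition on $g$. Each singular value bound below fails with probability at most $e^{-cn}$, where $c$ does not depend on $\varepsilon$ once $\varepsilon$ is small. There are at most $(e/3\varepsilon)^{3\varepsilon n}$ sets $U$ of size at most $3\varepsilon n$. For small $\varepsilon$, the bounds therefore hold for all these sets at once.

(a) It suffices to treat $I=G\setminus U$, which has $|I|\ge p+cn$. Write $\Delta=(\Delta_1,\Delta')$. Projecting $W_I^\top$ onto $g_I^\perp$ gives an $(|I|-1)\times(p-1)$ Gaussian matrix, so $\|X_I^\top\Delta\|\ge c\sqrt n\|\Delta'\|$. Hence
$$|\Delta_1|\,\|g_I\|\le\|X_I^\top\Delta\|+C\sqrt n\|\Delta'\|\le C\|X_I^\top\Delta\|.$$
Finally, $\|g_I\|\ge c\sqrt n$, because w.h.p. fewer than $p/2$ of the $|g_i|$ lie below a suitable constant.

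(b) For $I'=G\cup U'$ with $|U'|\le3\varepsilon n$ we have $|I'|\le p-cn$. Therefore
$$\|X_{I'}w\|\ge\|W_{I'}w\|\ge c\sqrt n\|w\|\quad\text{for all }w\in\mathbb R^{I'}.$$
This gives solvability and the minimum-norm bound.

Now let $w\in\mathbb R^n$ satisfy $Xw=0$. Form $I'$ by adding to $I$ the indices of the $\lceil\varepsilon n\rceil$ largest $|w_i|$ outside $I$. Then $\|w_{[n]\setminus I'}\|\le\|w_{[n]\setminus I}\|_1/\sqrt{\varepsilon n}$. Since $X_{I'}w_{I'}=-X_{[n]\setminus I'}w_{[n]\setminus I'}$, we obtain
$$\|w_I\|\le C_0\|w_{[n]\setminus I}\|_1/\sqrt n.$$
Put $R=C_0\|d\|/\sqrt n$. If the box $\{f:f_I=d,\ |f_i|\le R\text{ for }i\notin I\}$ missed the range of $X^\top$, separation would give $w\in\ker X$ with $\langle w_I,d\rangle>R\|w_{[n]\setminus I}\|_1$. This contradicts the last display. ∎

### 3.2 Few active samples

**Proof of Theorem 1(a).** Only the lower bound remains. Since $\Pr[(\gamma_i)_++\xi_i>0]>1/2\ge1/\alpha$, there is a constant $\kappa\in(0,1)$ such that w.h.p.
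$$P\triangleq\{i:(\gamma_i)_++\xi_i\ge\kappa\}$$
has at least $p+cn$ elements. For $i\in P$ and $\sigma\le1$ we have $y_i\ge\kappa\sigma$. We claim that for a small constant $\varepsilon'$, w.h.p.,
$$\min_\beta\|X_I^\top\beta-Y_I\|^2\ge cn\quad\text{for all }I\subseteq P\text{ with }|P\setminus I|\le\varepsilon'n.\tag{2}$$

First consider multiples of $g_I$. Let $E_1=[|t|+1,|t|+2]$, $E_2=[t-2,t-1]$ and $c_1=1/(2|t|+4)$. For $\lambda\in\mathbb R$, the function $s\mapsto|\max\{t,s\}-\lambda s|$ is at least $c_1$ on $E_1$ if $|1-\lambda|\ge c_1$. Otherwise it is at least $1/2$ on $E_2$. For each $j\in\{1,2\}$, at least $cn$ samples have $g_i\in E_j$ and $\xi_i\in[1,2]$, and all of them belong to $P$. So for small $\varepsilon'$ and $\sigma$, every $I$ in (2) satisfies $\operatorname{dist}^2(Y_I,\mathbb Rg_I)\ge cn$.

Now condition on $(g,\xi)$. The columns of $W_I^\top$, projected onto $g_I^\perp$, span a uniformly random subspace of dimension $p-1$. Including them multiplies the squared distance by a variable distributed as
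$$\chi^2_{|I|-p}\big/\big(\chi^2_{|I|-p}+\chi^2_{p-1}\big),$$
with independent chi-squares. This is at least $c$ with probability $1-e^{-cn}$. A union bound proves (2) for small $\varepsilon'$.

Given $\beta$, let $I=\{i\in P:r_i(\beta)>0\}$. Then
$$L(\beta)\ge L_0+\kappa^2\sigma^2|P\setminus I|+\|X_I^\top\beta-Y_I\|^2.$$
Either $|P\setminus I|>\varepsilon'n$ or (2) applies. In both cases $L(\beta)\ge L_0+c_0\sigma^2n$. ∎

For part (b), we show that any small set of inactive samples can be activated without changing the predictions on the others. Fix a constant $k>0$ with $\alpha\bar\Phi(t-k)<1$.

**Claim 1.** *There is a constant $\varepsilon_1\in(0,1)$ such that for $\sigma^2\le\varepsilon_1$, w.h.p. the following holds. For every $B\subseteq[n]\setminus A$ with $|B|\le\varepsilon_1n$ and every $w\in\mathbb R_{\ge0}^B$ with $\|w\|^2\le\varepsilon_1n$, there is $\beta$ with*
$$r_i(\beta)=(y_i)_+\ \ (i\in A),\qquad r_i(\beta)=w_i\ \ (i\in B),\qquad\gamma_i-k\le r_i(\beta)\le0\ \ (i\notin A\cup B).$$

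*Proof.* Let $G=\{i:\gamma_i>-k\}$ and $I=G\cup B$. Set $d_i=(y_i)_+-\gamma_i$ on $A$, $d_i=w_i-\gamma_i$ on $B$, and $d_i=0$ on the rest of $I$. Then
$$\|d\|^2\le\sigma^2\|\xi\|^2+2\|w\|^2+2|B|^{1/2}\Big(\sum_i\gamma_i^4\Big)^{1/2}\le C\sqrt{\varepsilon_1}\,n.$$
For small $\varepsilon_1$, Lemma 2(b) gives $\Delta$ with $X_I^\top\Delta=d$ and $|X_i^\top\Delta|\le k$ outside $I$. Since $\gamma_i\le-k$ outside $I$, we may take $\beta=\beta^*+\Delta$. ∎

**Proof of Theorem 1(b).** Choose $K=K(\theta)$ so that w.h.p. $\sum_{\xi_i>K}\xi_i^2\le\theta n/2$. Let
$$J=\{i\notin A:0<\xi_i\le K\},\qquad\rho=\varepsilon_1/4,$$
and assume $\sigma^2\le\varepsilon_1^2/32$. With the data fixed, draw $b\in\{0,1\}^J$ with independent entries of mean $\rho$. Put $B=\{i:b_i=1\}$ and $w_i=y_i/\rho$ on $B$.

We have $\mathbb E|B|\le\varepsilon_1n/4$ and $\mathbb E\|w\|^2\le2\sigma^2n/\rho\le\varepsilon_1n/4$. By Markov's inequality, Claim 1 applies with probability at least $1/2$. The resulting $\beta$ has $\|X^\top\beta\|_\infty=O(\sqrt{\log n})$, so its lift is feasible. The lift has $v_i=(y_i)_+$ on $A$, $v_i=y_ib_i/\rho$ on $J$, and $v_i=0$ elsewhere.

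Apply Lemma 1 to these lifts and a certificate of size $S$. One of its sets contains a point with
$$\begin{aligned}q&\le L_0+\sigma^2\sum_{\xi_i>K}\xi_i^2+\frac{K^2\sigma^2}{\rho^2}\|\bar b-\rho\mathbf 1\|^2\\&\le L_0+\frac{\theta\sigma^2n}2+\frac{2K^2\sigma^2}{\rho^2}\log(2S).\end{aligned}$$
This is at most $L_0+\theta\sigma^2n$ whenever $\log(2S)\le\theta\rho^2n/(4K^2)$.

For the last assertion of the theorem, part (a) gives $(1-\eta)\mathrm{OPT}\ge L_0+c_0\sigma^2n/2$ when $\eta\le c_0/4$. Complete enumeration of $z$ gives $S(\eta)\le2^n$. ∎

### 3.3 Many active samples: bounds at a node

In Sections 3.3 to 3.5 we assume $a\alpha>1$. Let $A_1=\{i:\gamma_i>2h\}$, so that Lemma 2(a) applies with $G=A_1$. From $\|\xi\|^2\le2n$ we get
$$|A_1\setminus H|\le2\sigma^2n/h^2,\qquad|\{i\in H:\gamma_i\le h/2\}|\le8\sigma^2n/h^2.\tag{3}$$

Let $\beta^\circ$ be the least-squares fit of $Y_A$ on $X_A$; it is used only in the analysis. Define
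$$\omega\triangleq X^\top(\beta^\circ-\beta^*)/\sigma,\qquad r_i^\circ\triangleq r_i(\beta^\circ)=\gamma_i+\sigma\omega_i,\qquad\zeta_i\triangleq1+|\xi_i|+|\omega_i|.$$
For $i\in A$, the residual is $e_i\triangleq r_i^\circ-y_i=\sigma(\omega_i-\xi_i)$. The normal equations read
$$\sum_{i\in A}e_iX_i=0.\tag{4}$$

**Claim 2.** *W.h.p., $\|\omega\|_\infty=O(\sqrt{\log n})$ and*
$$\sum_{|\gamma_i|\le x}\zeta_i^6\le Cn\min\{x,1\}\quad\text{for all }x\in[\sigma,\infty].\tag{5}$$
*Consequently, for each constant $K$,*
$$\sum_{|\gamma_i|\le K\sigma\zeta_i}\zeta_i^2\le C_K\,\sigma n.\tag{6}$$

*Proof.* Condition on $X$. The vector $\omega$ is linear in $\xi$, and $\omega_A$ is an orthogonal projection of $\xi_A$. By Lemma 2(a), the map $\xi\mapsto\omega$ has norm at most $C$. So each $\omega_i$ is a centered Gaussian of bounded variance, which proves the first assertion.

For a set $U$ determined by $X$, the functions $\|\xi_U\|_6$ and $\|\omega_U\|_6$ of $\xi$ are $C$-Lipschitz and have mean at most $C|U|^{1/6}$. Gaussian concentration gives $\sum_U\zeta_i^6\le C|U|$ w.h.p. when $|U|\to\infty$. Apply this to $[n]$ and to the finitely many sets $\{i:|\gamma_i|\le2^j\sigma\}$ with $j\ge0$ and $2^j\sigma\le1$. Monotonicity in $x$ gives (5).

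In (6), the indices with $|\gamma_i|\le\sigma$ contribute at most $C\sigma n$. An index of the sum with $x/2<|\gamma_i|\le x$ has $\zeta_i^2\le(2K\sigma/x)^4\zeta_i^6$. By (5), these indices contribute at most $C_K\sigma^4n/x^3$. Sum over $x=2\sigma,4\sigma,\dots$. ∎

Next we check that the order in Algorithm 1 is accurate enough. Write $\tilde r_i=r_i(\tilde\beta)$ and
$$N_x\triangleq\{i:|\gamma_i|\le x,\ |\tilde r_i-\gamma_i|\ge x/4\}.$$

**Claim 3.** *W.h.p., for all $x\ge\sigma$,*
$$|N_x|\le C\sigma^2n/x,\qquad\sum_{|\tilde r_i|\le x}\zeta_i^2\le Cxn.$$

*Proof.* We have $Y_i-g_i=(\gamma_i)_-+\sigma\xi_i$. If $i\in H$ and $\gamma_i<0$, then $\sigma\xi_i>h$, so $(\gamma_i)_-\le\sigma|\gamma_i\xi_i|/h$. Hence $\|Y_H-g_H\|^2\le C\sigma^2n$. The vector $X_H^\top(\tilde\beta-\beta^*)$ is a projection of $Y_H-g_H$. By (3) and Lemma 2(a),
$$\|\tilde\beta-\beta^*\|\le C\sigma,\qquad\|\tilde r-\gamma\|^2\le C\sigma^2n.$$
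The second inequality bounds $|N_x|$ for $x\ge h/4$.

For $x<h/4$, (3) bounds $|N_x\cap H|$. Condition on $g$, $\xi$ and $(W_i)_{i\in H}$, which determine $\tilde\beta$. For $i\notin H$ with $|\gamma_i|\le1$, the variables $\tilde r_i-\gamma_i$ are then independent Gaussians with second moment at most $C\sigma^2$. W.h.p.,
$$\sum_{i\notin H,\ |\gamma_i|\le x}(\tilde r_i-\gamma_i)^2\le C\sigma^2xn$$
at each of the finitely many scales $x=2^j\sigma\le1$, $j\ge0$, and hence for all $x\in[\sigma,h/4]$. Dividing by $x^2/16$ bounds $|N_x\setminus H|$.

For the second assertion, indices with $|\gamma_i|\le2x$ contribute at most $Cxn$ by (5). Let $x'\in\{4x,8x,\dots\}$. An index with $x'/2<|\gamma_i|\le x'$ and $|\tilde r_i|\le x$ lies in $N_{x'}$. By Hölder's inequality and (5), these indices contribute at most
$$|N_{x'}|^{2/3}(Cx'n)^{1/3}\le C\sigma^{4/3}(x')^{-1/3}n.$$
The sum over $x'$ is at most $C\sigma n$. ∎

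Consider a node at which $z_i$ is fixed for $i\in F$. Let $U=[n]\setminus F$, and let
$$D=\{i\in F:z_i\ne\mathbf 1\{i\in A\}\}$$
be the set of decisions that disagree with $\beta^*$. Put
$$Q\triangleq\sum_{i\in A}e_i^2+\sum_{i\notin A}y_i^2.$$

**Claim 4.** *W.h.p., at every node with $F\supseteq H$, every point of the node's relaxation with $q\le2\sigma^2n$ satisfies*
$$q\ge Q-C\sigma^3n-C\sigma^2\sum_{i\in U}\zeta_i^2+c\sum_{i\in D}\gamma_i^2.\tag{7}$$
*Moreover,*
$$Q-C\sigma^3n\le\mathrm{OPT}\le L(\beta^\circ)\le Q+C\sigma^3n,\qquad\mathrm{OPT}\ge c\sigma^2n.\tag{8}$$

*Proof.* Fixing $z_i=1$ forces $v_i=r_i(\beta)\ge0$, and fixing $z_i=0$ forces $v_i=0$. Let
$$f=X^\top(\beta-\beta^\circ),\qquad R=A\cap(U\cup D),\qquad I=A\setminus R.$$
Each $i\in H$ with $z_i=0$ costs more than $h^2$, so there are at most $2\sigma^2n/h^2$ such indices. With (3) this gives $|A_1\setminus I|\le4\sigma^2n/h^2$. Lemma 2(a) therefore gives $\|f\|^2\le C_0\|f_I\|^2$. By (4),
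$$\begin{aligned}\sum_{i\in I}(v_i-y_i)^2&=\|e_A\|^2-\|e_R\|^2-2\langle e_R,f_R\rangle+\|f_I\|^2\\&\ge\|e_A\|^2-(1+2C_0)\|e_R\|^2+\frac{\|f\|^2}{2C_0}.\end{aligned}$$

The remaining indices are handled as follows.

- For $i\in A\cap U$, the loss is nonnegative.
- For $i\in A\cap D$, the loss is $y_i^2\ge\gamma_i^2/2-\sigma^2\xi_i^2$.
- For $i\notin A\cup U\cup D$, the loss is exactly $y_i^2$.
- For $i\in(U\cup D)\setminus A$, the loss is at least $0=y_i^2-\sigma^2\xi_i^2$.

In addition, for $i\in D\setminus A$ the constraint $r_i(\beta)\ge0$ gives $f_i\ge|\gamma_i|-\sigma\omega_i$, so $f_i^2\ge\gamma_i^2/2-\sigma^2\omega_i^2$. Adding these estimates, we obtain constants $C_1,c_2$ with
$$q\ge Q-C_1\sigma^2\sum_{i\in U\cup D}\zeta_i^2+2c_2\sum_{i\in D}\gamma_i^2.$$
By (6), the indices with $C_1\sigma^2\zeta_i^2>c_2\gamma_i^2$ have $\sum\zeta_i^2\le C\sigma n$. This proves (7).

Applying (7) with $F=[n]$ to an optimal solution gives $\mathrm{OPT}\ge Q-C\sigma^3n$. The lift of $\beta^\circ$ is feasible by Claim 2. The $i$th terms of $L(\beta^\circ)$ and $Q$ agree unless $|\gamma_i|\le\sigma|\omega_i|$, and the $i$th term of $L(\beta^\circ)$ is always at most $\sigma^2\zeta_i^2$. So (6) gives $L(\beta^\circ)\le Q+C\sigma^3n$. Finally, $Q\ge\sigma^2\sum_{i\notin A}\xi_i^2\ge c\sigma^2n$, which gives the last bound for small $\sigma$. ∎

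### 3.4 Sorted branching

**Proof of the upper bound in Theorem 2.** Until the dual bound reaches $(1-\eta)\mathrm{OPT}$, Algorithm 1 branches only at nodes of smaller value. Call these nodes *live*. All nodes at one depth have the same set $F$. We show that each depth has at most $e^{Cn\varphi(\delta)}$ live nodes.

*Case 1: $F\subseteq H$.* A live node has at most $2\sigma^2n/h^2$ variables fixed to zero. The number of such nodes is at most
$$e^{C\sigma^2n\log(e/\sigma)}=e^{Cn\varphi(1)}\le e^{Cn\varphi(\delta)}.$$

*Case 2: $F\supsetneq H$.* Let $x$ be the point of $[\sigma,h]$ nearest to $\min_{i\in F\setminus H}|\tilde r_i|$. Then $\sum_U\zeta_i^2\le Cxn$. If $x=h$, this follows from (5). If $x<h$, the branching order gives $U\subseteq\{i:|\tilde r_i|\le x\}$, and Claim 3 applies.

By (7) and (8), a live node satisfies
$$\eta\,\mathrm{OPT}+c\sum_{i\in D}\gamma_i^2\le C\sigma^2xn.\tag{9}$$
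If there is a live node, then $\eta\le Cx$. Thus $x\ge\max\{\sigma,c\delta\}$, and so $\varphi(x)\le C\varphi(\delta)$. A node is determined by $D$, so it remains to count the sets $D\subseteq F$ satisfying (9).

At most $C\sigma^2n/x$ indices of $F$ have $|\gamma_i|\le x/2$. For $x=\sigma$ this follows from (5). For $x>\sigma$, such an index either lies in $H$ and is counted by (3), or has $|\tilde r_i|\ge x$ and so lies in $N_x$. These indices account for at most $2^{C\sigma^2n/x}$ choices.

For the other indices, put $s=8x^{-2}\log(ex/\sigma)$. The number of their subsets with $\sum\gamma_i^2\le C\sigma^2xn$ is at most
$$e^{sC\sigma^2xn}\prod_{|\gamma_i|>x/2}\big(1+e^{-s\gamma_i^2}\big).$$
The first factor is $e^{Cn\varphi(x)}$. Split the indices according to $2^{j-1}x<|\gamma_i|\le2^jx$ and use (5). The logarithm of the product is then at most
$$\sum_{j\ge0}C2^jxn\Big(\frac{\sigma}{ex}\Big)^{2\cdot4^j}\le\frac{C\sigma^2n}{x}.$$
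This proves the bound in Case 2.

Summing over depths gives $T(\eta)\le1+ne^{Cn\varphi(\delta)}$. The factor $n$ is absorbed into the exponent for large $n$. The leaves form a certificate, so $S(\eta)\le T(\eta)$. ∎

### 3.5 Lower bound for all certificates

**Proof of the lower bound in Theorem 2.** Put $\mu=K\delta$. We will choose a large constant $K\ge4$ and then take $\delta_0$, and hence $\mu$, small. Until $K$ is chosen, the constants $c,C$ do not depend on it.

*Step 1: the samples to be moved.* Let $\varepsilon$ be given by Lemma 2(b) with $x=\infty$. That assertion then applies to every index set of size at most $\varepsilon n$. Put $k=\varepsilon/8$ and
$$\begin{aligned}G&=\{i:|\gamma_i|\le2k\}\cup\{i:\sigma|\omega_i|\ge k\},\\J&=\{i:-\mu\le\gamma_i\le-\mu/2,\ \xi_i\ge1,\ \sigma|\omega_i|\le\mu/2\}.\end{aligned}$$
By (5), $|G|\le2kn+C(\sigma/k)^6n\le\varepsilon n/2$. Outside $G$, the number $r_i^\circ$ has the sign of $\gamma_i$ and satisfies $|r_i^\circ|>k$.

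W.h.p. at least $c\mu n$ indices satisfy the first two conditions defining $J$. By (5), the third condition removes at most $C\mu n(2/K)^6$ of them. So $|J|\ge c\mu n$ for large $K$. For small $\mu$ we have $J\subseteq G\setminus A$. On $J$,
$$-3\mu/2\le r_i^\circ\le0,\qquad y_i\ge\sigma.$$

*Step 2: a random perturbation.* Fix the data and set
$$\rho=\sigma/\mu\le1/4,\qquad\lambda=\mu.\tag{10}$$
Draw $b\in\{0,1\}^J$ with independent entries of mean $\rho$. Define $d(b)\in\mathbb R^G$ by
$$d_i(b)=\frac{\lambda-r_i^\circ}{1-\rho}(b_i-\rho)\quad(i\in J),\qquad d_i(b)=0\quad(i\in G\setminus J).$$
The coefficients of $b_i-\rho$ lie in $[0,4\mu]$. For $i\in J$, the number $r_i^\circ+d_i(b)$ equals $\lambda$ if $b_i=1$ and is nonpositive if $b_i=0$.

Let $\Delta(b)$ be the minimum-norm solution of $X_G^\top\Delta=d(b)$. By Lemma 2(b),
$$X^\top\Delta(b)=\Gamma(b-\rho\mathbf 1)$$
for a matrix $\Gamma$ with $\|\Gamma\|\le C\mu$.

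*Step 3: preventing other sign changes.* Let
$$V=\{i\notin G:|X_i^\top\Delta(b)|>k/2\},\qquad Z=\sum_{i\in V}(X_i^\top\Delta(b))^2.$$
By (1), each $X_i^\top\Delta(b)$ is sub-Gaussian with variance proxy $C\mu^2/\ell$. Therefore, for small $\mu$,
$$\mathbb EZ\le Cne^{-c\ell/\mu^2}=Cn\rho^{c/\mu^2}\le\tfrac12\sigma^2\mu^2n.\tag{11}$$
The last step uses $\rho^{c/\mu^2}\le(\sigma/\mu)^2\,4^{2-c/\mu^2}$.

Thus $\mathcal E=\{b:Z\le\sigma^2\mu^2n\}$ has probability at least $1/2$. On $\mathcal E$ we have $|V|\le4Z/k^2\le\varepsilon n/2$. Apply the last assertion of Lemma 2(b) to $G\cup V$, prescribing the value $0$ on $G$ and $-X_i^\top\Delta(b)$ on $V$. This gives a correction $\Delta'(b)$ with
$$|X_i^\top\Delta'(b)|\le C\sigma\mu\le k/2\quad(i\notin G\cup V),\qquad\|X^\top\Delta'(b)\|\le C\sigma\mu\sqrt n.$$

Set $\beta(b)=\beta^\circ+\Delta(b)+\Delta'(b)$. Compared with $\beta^\circ$, the samples in $G\setminus J$ do not move. Those outside $G$ move by at most $k$, so they keep their signs. The lift of $\beta(b)$ is feasible, since $\|X^\top\beta(b)\|_\infty=O(\sqrt{\log n})$. It has $z_i=b_i$ and $v_i=\lambda b_i$ on $J$, and its other $z_i$ do not depend on $b$.

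*Step 4: averaging.* Apply Lemma 1 to these lifts and a certificate of size $S$ and value at least $(1-\eta)\mathrm{OPT}$. Denote conditional means by bars, and put
$$\Lambda=\mu^2\|\bar b-\rho\mathbf 1\|^2\le2\mu^2\log(2S)/\ell,\qquad f=X^\top(\bar\beta-\beta^\circ).$$
Steps 2 and 3 give $\|f\|^2\le C\Lambda+C\sigma^2\mu^2n$.

Compare the objective at the averaged point with $L(\beta^\circ)$. Outside $J$, only the terms in $A\setminus G$ change. Since $f$ vanishes on $A\cap G$, (4) shows that their total change is
$$\sum_{i\in A\setminus G}(2e_if_i+f_i^2)=\|f_{A\setminus G}\|^2\le\|f\|^2.$$
For $i\in J$ we have $\bar v_i=\mu\bar b_i\ge0$ and $y_i\ge\sigma=\mu\rho$. The change in the $i$th term is
$$\bar v_i^2-2y_i\bar v_i\le(\bar v_i-\sigma)^2-\sigma^2\le\mu^2(\bar b_i-\rho)^2-\sigma^2/8.\tag{12}$$
(The slack in the last step is used in Section 3.6.) Since $|J|\ge c\mu n$, the averaged point has
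$$q\le L(\beta^\circ)-c\sigma^2\mu n+C\sigma^2\mu^2n+C\Lambda.$$

This point lies in the certificate, so by (8),
$$q\ge(1-\eta)\mathrm{OPT}\ge L(\beta^\circ)-C\sigma^3n-2\eta\sigma^2n\ge L(\beta^\circ)-C\sigma^2\mu n/K.$$
Choose $K$ large and then $\delta_0$ small. The two inequalities force $\Lambda\ge c\sigma^2\mu n$. Hence
$$\log(2S)\ge\frac{c\sigma^2n\ell}{\mu}=\frac{c\sigma^2n}{K\delta}\log\frac{K\delta}{\sigma}\ge\frac cK\,n\varphi(\delta).$$
The term $\log2$ is absorbed for large $n$. ∎

### 3.6 Perspective reformulation

**Proof of Theorem 3(a).** Since $q^P\ge q$, the count of live nodes in Section 3.4 still applies.

For the lower bound we have $\delta=\sigma$ and $\mu=K\sigma$. Repeat Section 3.5 with $\rho=1/4$ and $\lambda=\sigma$ in place of (10). Only (11) and the comparison of objectives need checking.

Inequality (11) becomes $C\,4^{-c/(K\sigma)^2}\le K^2\sigma^4/2$, which holds for small $\sigma$. Outside $J$, the averaged $z_i$ is integral, so the terms of $q^P$ and $q$ agree. On $J$ we have $\bar z_i=\bar b_i$ and $\bar v_i=\sigma\bar b_i$. The $i$th term therefore changes by
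$$\bar b_i(\sigma^2-2\sigma y_i)\le-\sigma^2\bar b_i\le2\sigma^2(\bar b_i-\tfrac14)^2-\sigma^2/8,$$
where we used $|s|\le1/8+2s^2$. This is at most the right side of (12). The rest of the proof gives $\log(2S)\ge c\sigma n$. ∎

**Proof of Theorem 3(b).** The branching constraints at the $S$ leaves define $S$ polyhedra in $z$-space that cover $\{0,1\}^n$. Let
$$J=\{i\notin A:y_i>0\},\qquad\rho=\min\{\theta,1\}/4.$$
Draw $b\in\{0,1\}^J$ with independent entries of mean $\rho$. Set $z_i(b)=1-b_i$ on $J$ and $z_i(b)=\mathbf 1\{y_i>0\}$ elsewhere. By Lemma 1, the polyhedron of some leaf contains an average $\bar z$ with $\|\bar b-\rho\mathbf 1\|^2\le2\log(2S)$.

Let $B=\{i\in J:\bar b_i<\rho/2\}$. If $S\le e^{cn}$ with $c=c(\alpha,t,\theta)$ small, then $|B|\le8\log(2S)/\rho^2\le\varepsilon_1n$. Put $v_i=(y_i)_+\bar z_i$ for all $i$. Since $\|v_B\|^2\le2\sigma^2n\le\varepsilon_1n$, Claim 1 applies with $w=v_B$. Take the resulting $\beta$ and set $u_i=X_i^\top\beta-v_i$.

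On $A\cup B$ we have $u_i=t$. Elsewhere,
$$-C\sqrt{\log n}\le u_i-t\le0,\qquad1-\bar z_i\ge\rho/2.$$
As $m_i\le-\log n$ and $M_i\ge\log n$, the point $(\beta,u,v,\bar z)$ satisfies all constraints of the leaf's relaxation for large $n$. By the Cauchy–Schwarz inequality, its objective is
$$q^P=L_0+\sigma^2\sum_{i\in J}\xi_i^2\bar b_i\le L_0+2\rho\sigma^2n+C\sigma^2\sqrt{n\log(2S)}.$$
This is at most $L_0+\theta\sigma^2n$ when $c$ is small enough. ∎
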